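# Trust the Momentum, Bound the Search: Sharp Accelerated Rates for Step Selection along Momentum Directions

Claude

*Autonomous unpublished manuscript*

## Abstract

The zero-and-first-order (ZFO) framework takes a direction from a first-order optimizer and searches a bounded interval for the step. When the optimizer uses momentum, the search changes the step at every iteration without correcting the momentum buffer. We determine when acceleration survives on $L$-smooth, strongly convex functions with condition number $\kappa$. Along Nesterov's direction, with learning rates searched exactly over $[0,\Lambda/L]$ and the momentum optimally tuned, the worst-case number of iterations per constant-factor decrease is

$$\Theta\big(\min\{\sqrt{\kappa\Lambda},\ \kappa^{2/3}\}\big)$$

for all $\Lambda$ above an absolute constant. A bounded search therefore keeps the optimal order $\sqrt\kappa$. An unrestricted exact line search, which has no learning rate, also accelerates, with sharp exponent $2/3$. The upper bounds extend to inexact searches, including the two-probe Taylor rule when its curvature estimate is accurate to 25% along the step. Half of Nesterov's gradient correction suffices for acceleration under exact search. With any smaller fraction, Polyak's direction included, order $\kappa$ iterations are necessary.

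## 1 Introduction

McGee, Bergou and Dutta [1] proposed ZFO as a wrapper around a first-order optimizer. The optimizer supplies a direction. A few function values then select the step, which may be at most $\beta$ times the step given by the base learning rate $\alpha$. Their analysis compares the selected step with the best step in this interval. Assuming that the direction stays aligned with the gradient, they prove convergence to a neighborhood of stationarity.

Momentum directions fit this assumption poorly. They can be nearly orthogonal to the gradient, or point uphill, and their benefit appears only over many iterations. Proofs of acceleration also couple the step to the momentum. A search breaks this coupling: it may return zero at one iteration and the longest permitted step at the next, while the buffer accumulates gradients in the usual way. We therefore ask:

> *If the trusted direction comes from an accelerated method, is the method still accelerated once its step is searched, and how does the answer depend on the search interval?*

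**Problem Setup.** We minimize a function $f$ in the class $\mathcal F_{\mu,L}$ of $\mu$-strongly convex functions with $L$-Lipschitz gradient on a finite-dimensional Euclidean space. Let $\theta^\star$ be the minimizer and $\kappa=L/\mu$. From a point $\theta_0$ and a buffer $d_{-1}$, the iteration is

$$g_t=\nabla f(\theta_t),\qquad d_t=\gamma d_{t-1}+g_t,\qquad p_t=\gamma d_t+\nu g_t,\qquad \theta_{t+1}=\theta_t-\eta_tp_t, \tag{1}$$

where $\gamma\in[1/2,1)$ and $\nu\in[0,1]$. These are quasi-hyperbolic momentum directions [3]. The choice $\nu=1$ is Nesterov momentum as implemented in deep learning libraries, and $\nu=0$ is Polyak's direction.

The step $\eta_t$ is selected from $I=[0,\alpha\beta]$. This is the ZFO search interval, written for the unnormalized direction. Two dimensionless quantities govern the rate:

$$\tau=\frac1{1-\gamma}\quad\text{(memory)},\qquad \Lambda=\alpha\beta L\quad\text{(search width)}.$$

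We allow $\Lambda=\infty$, meaning $I=[0,\infty)$. Related work is discussed in Appendix A.

**Our contributions.**

*(i)* **Acceleration survives the search.** For $\nu\ge1/2$, the error bound halves every

$$O\big(\kappa/\tau+\tau+\min\{\tau\Lambda,\sqrt{\tau\kappa}\}\big)$$

iterations. The objective never increases. We use no restart, no alignment assumption, and no restriction on how consecutive steps differ.

*(ii)* **The rate is sharp.** For $\nu>1/2$, $\tau\le\kappa$, and $\kappa,\Lambda$ above a constant, functions of at most four variables match this bound under exact search. Widening the interval can thus slow convergence by a power of $\kappa$, even with a perfect local model.

*(iii)* **The threshold is half a correction.** For $\nu<1/2$ and $\Lambda\ge8$, no choice of momentum gives exact search a better order than steepest descent.

## 2 Methodology

**Directional quantities.** Let $\phi_t(\eta)=f(\theta_t-\eta p_t)$ and $f_t=f(\theta_t)-f(\theta^\star)$. The initial slope, the remaining slope, and the decrease are

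$$a_t=\langle g_t,p_t\rangle=-\phi_t'(0),\qquad v_t=\langle g_{t+1},p_t\rangle=-\phi_t'(\eta_t),\qquad \Delta_t=f_t-f_{t+1}.$$

We consider three step rules. Each returns $\eta_t=0$ if $a_t\le0$, and otherwise proceeds as follows.

*(a)* **Exact search.** Take $\eta_t=\arg\min_{\eta\in I}\phi_t(\eta)$. This is the step that the ZFO models approximate. On quadratics, both Taylor models of [1] return it.

*(b)* **Taylor model.** Given a curvature estimate $b_t>0$, such as the central difference from two probes, take $\eta_t=\min\{\alpha\beta,a_t/b_t\}$.

*(c)* **Sequential search.** Put $\ell_t=a_t/(L\|p_t\|^2)$. Run golden-section search on $[0,\min\{\alpha\beta,\kappa\ell_t\}]$ until the bracket has length at most $\ell_t/(4\kappa)$, and return its right endpoint. This uses $O(\log 2\kappa)$ function values.

**Algorithm 1** (ZFO with a momentum direction). For $t=0,1,2,\dots$:

1. Compute $g_t$, $d_t$ and $p_t$ by (1).
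2. Select $\eta_t\in I$ by rule (a), (b) or (c).
3. Set $\theta_{t+1}=\theta_t-\eta_tp_t$.

For $\nu=1$ the direction obeys $p_t=g_t+\gamma p_{t-1}+\gamma(g_t-g_{t-1})$. With rule (a) and $\Lambda=\infty$, Algorithm 1 is therefore a three-term method of conjugate gradient type with constant coefficients.

## 3 Theoretical Analysis

We first isolate what is required of a single step (§3.1). We then derive the global rate (§3.2) and show that it is sharp (§3.3). All proofs are in Appendix B.

### 3.1 Local Analysis

In §3.1 and §3.2 we assume $\nu\in[1/2,1]$ and $\Lambda\ge1$, and set $\sigma=(2\nu-1)/4$. A shorter interval is covered by replacing $L$ with the larger smoothness constant $1/(\alpha\beta)$.

**Definition 1 (Admissible step).** If $a_t\le 0$, only $\eta_t=0$ is admissible. If $a_t>0$, a step $\eta_t\in I$ is admissible when

- **(A1)** $\eta_t=\alpha\beta$ or $v_t\le\sigma a_t$, and
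- **(A2)** $-\eta_tv_t\le\Delta_t$.

These conditions are of Wolfe type. The first limits undershooting inside the interval, and the second limits overshooting.

**Proposition 1 (Admissible rules).** *Rules (a) and (c) are admissible. Rule (b) is admissible whenever $|\phi_t''-b_t|\le\sigma b_t$ almost everywhere on $[0,\eta_t]$.*

Write $x^+=\max\{x,0\}$ and $y_t=g_{t+1}-g_t$.

**Lemma 1 (One-step bounds).** *An admissible step satisfies $\Delta_t\ge0$ and*

$$\|y_t\|^2\le4L\Delta_t,\qquad \mu\|\theta_{t+1}-\theta_t\|^2\le4\Delta_t,\qquad v_t^+\le\sigma a_t^++L\Delta_t .$$

### 3.2 Global Convergence Analysis

The buffer satisfies an identity in which the step size does not appear:

$$\|d_{t+1}\|^2-\gamma^2\|d_t\|^2=2v_t+\nu\|y_t\|^2-\nu\|g_t\|^2+(1-\nu)\|g_{t+1}\|^2. \tag{2}$$

Lemma 1 controls the first two terms on the right. After summing over $t$, the last two leave the coefficient $1-2\nu$ on the squared gradients. For $\nu\ge1/2$, the growth of the buffer is therefore bounded in terms of the objective gap. Let $\Phi_t=\|d_t\|^2+Lf_t$.

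**Lemma 2 (Buffer bound).** *If all steps are admissible, then*

$$\sup_{t\ge0}\|d_t\|^2\le9\Phi_0\qquad\text{and}\qquad\sum_{t\ge0}\|d_t\|^2\le9\tau\Phi_0 .$$

**Theorem 1 (Accelerated convergence).** *Let $f\in\mathcal F_{\mu,L}$, $\nu\in[1/2,1]$ and $\Lambda\in[1,\infty]$, and put*

$$N=\frac\kappa\tau+\tau+\min\{\tau\Lambda,\sqrt{\tau\kappa}\}.$$

*For every initial state and every sequence of admissible steps,*

$$f_n\le2^{-\lfloor n/\lceil60N\rceil\rfloor}\Big(f_0+\frac{\|d_0\|^2}L\Big)\qquad(n\ge0).$$

*If $d_{-1}=0$, the last factor is at most $3f_0$.*

The terms $\kappa/\tau$ and $\tau$ are the familiar costs of too little and too much memory. The third term is due to the search. The proof needs to control how far the iterates travel, and either the interval or strong convexity provides this control.

For constant $\Lambda$ and $\tau\asymp\sqrt\kappa$, we obtain $N=O(\sqrt\kappa)$, the optimal order for first-order methods [4, 5]. The constant $\Lambda$ may exceed the stability limit of the base optimizer. For $\Lambda=\infty$ and $\tau\asymp\kappa^{1/3}$, we obtain $N=O(\kappa^{2/3})$.

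### 3.3 Sharpness Analysis

**Definition 2 (Worst-case time constant).** For given $\kappa,\tau,\Lambda,\nu$, let

$$\mathcal N=\sup\ \limsup_{n\to\infty}\frac n{\log(f_0/f_n)} .$$

The supremum is over all runs of Algorithm 1 with exact search, all $f\in\mathcal F_{\mu,L}$, and all initial states $(\theta_0,d_{-1})$ with $f_0>0$.

Theorem 1 gives $\mathcal N\le90N$.

**Theorem 2 (Matching lower bound).** *Fix $\nu\in(1/2,1]$. There are $c,C>0$, depending only on $\nu$, such that for $\kappa\ge C$, $\Lambda\in[C,\infty]$ and $\tau\ge2$,*

$$\mathcal N\ge c\Big(\frac\kappa{\bar\tau}+\min\{\bar\tau\Lambda,\sqrt{\bar\tau\kappa}\}\Big),\qquad\bar\tau=\min\{\tau,\kappa\}.$$

*A function of at most four variables witnesses this bound. If $\Lambda=\infty$ and $\tau\ge C$, a function of at most five variables witnesses it with $d_{-1}=0$.*

For $\tau\le\kappa$ the minimum is at least $\tau$, so $\mathcal N\asymp N$. Optimizing the memory gives our main result.

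**Corollary 1 (Rate as a function of the search width).** *For $\nu,\kappa,\Lambda$ as in Theorem 2,*

$$\inf_{\tau\ge2}\mathcal N\asymp\min\{\sqrt{\kappa\Lambda},\ \kappa^{2/3}\}.$$

*This order is attained at $\tau=\max\{\sqrt{\kappa/\Lambda},\kappa^{1/3}\}$.*

A wider search thus calls for a shorter memory. Keeping the textbook value $\tau\asymp\sqrt\kappa$ under unrestricted search gives $\mathcal N\asymp\kappa^{3/4}$.

**Theorem 3 (No acceleration below half a correction).** *Fix $\nu\in[0,1/2)$. There are $c,C>0$, depending only on $\nu$, such that $\mathcal N\ge c\kappa$ for all $\kappa\ge C$, $\Lambda\in[8,\infty]$ and $\tau\ge2$.*

## 4 Limitations, Discussion, and Conclusion

**What does the bound on the search do?** In [1], the bounded interval limits the extrapolation error of the local model. Corollary 1 shows a second role, which persists when that error is zero. In our worst case, the iterates circle the minimizer with long, individually optimal steps that barely reduce the objective. A bound of order $1/L$ excludes these orbits and gains a factor of order $\kappa^{1/6}$.

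**Scope.** The results concern exact gradients of strongly convex functions, and we report no experiments. They do not cover minibatch noise, Adam's varying preconditioner, or Muon's orthogonalization. The lower bounds concern exact search, and they allow a nonzero initial buffer except in the case stated in Theorem 2. At $\nu=1/2$ we do not prove a matching lower bound. We do not know whether another fixed linear filter of the gradients beats $\kappa^{2/3}$ under unrestricted search.

**Conclusion.** A step search can be wrapped around Nesterov momentum without modifying the buffer. It keeps the order $\sqrt\kappa$ on an interval of width $\Theta(1/L)$, and the best order degrades to exactly $\kappa^{2/3}$ as the interval grows. The same wrapper around Polyak momentum does not accelerate.

# Appendix

**Organization.** Appendix A reviews earlier work. Appendix B proves the upper bound (B.1–B.2), develops the lower-bound constructions (B.3), and applies them (B.4–B.5).

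## A Related work

**Step Selection along a Given Direction.** GeN [2] and ZFO [1] use function values to choose the step along an optimizer's direction. Our question concerns their separation of direction from step, and in particular the bounded interval of [1].

**Line Search from the Current Iterate.** Steepest descent with exact line search has worst-case factor $((\kappa-1)/(\kappa+1))^2$ per iteration [6]. The bounds of [7] for the Polak–Ribière–Polyak and Fletcher–Reeves methods do not improve on this order. To our knowledge, Theorem 1 gives the first dimension-free $o(\kappa)$ bound on $\mathcal F_{\mu,L}$ for exact line search from the current iterate along a fixed linear filter of past gradients.

**Accelerated Methods with Searches.** The order $\sqrt\kappa$ is classical, and several methods designed around searches attain optimal rates. Those of Nemirovski and Yudin [4] minimize over subspaces of dimension two or three. Geometric descent [8] and quadratic averaging [9] combine a gradient step with a search toward an auxiliary center. For smooth convex functions, Drori and Taylor [10] use one line search, started after pulling the iterate toward $\theta_0$. Algorithm 1 makes no move other than the search itself.

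Controlling an accumulated gradient through orthogonality to the next gradient is an idea of Nemirovski, and the direction in [10] also gives extra weight to the newest gradient. Our passage from Lemma 2 to a linear rate is a discrete form of the multiplier method for damped systems [15].

**Momentum with a Fixed Step.** Goujaud, Taylor and Dieuleveut [11] used planar cycles to prove that the heavy-ball method does not accelerate. Pasechnyuk-Vilensky and Takáč [12] found the threshold of half a correction for constant step sizes. Theorems 1 and 3 show that the same threshold governs searched steps.

Mixtures of spirals appear as worst cases in [12, 13]. The lag form (5) of the interpolation conditions and the use of an extra dimension to start from rest appear in [12]. Here the mixtures must also satisfy the optimality condition of the search. The dependence on $\Lambda$ and the exponent $2/3$ are new.

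## B Addendum to Theoretical Analysis

We use the following standard inequalities for $f\in\mathcal F_{\mu,L}$ [5, §2.1]:

$$f(x)-f(x')-\langle\nabla f(x'),x-x'\rangle\ge\max\Big\{\frac{\|\nabla f(x)-\nabla f(x')\|^2}{2L},\ \frac\mu2\|x-x'\|^2\Big\}. \tag{3}$$

In particular, $\|g_t\|^2\le2Lf_t$ and $\mu\|\theta_t-\theta^\star\|^2\le2f_t$.

### B.1 Admissible Steps

**Proof of Proposition 1.** Drop the index $t$ and assume $a>0$.

(a) The exact step has $v\ge0$, with $v=0$ unless $\eta=\alpha\beta$. Also $\Delta\ge0$. Both conditions follow.

(b) We have $b\eta\le a$. Integrating the curvature bound gives $v\ge a-(1+\sigma)b\eta\ge-\sigma a$. If $\eta<\alpha\beta$, then $b\eta=a$ and $v\le a-(1-\sigma)b\eta=\sigma a$, which is (A1). Since $\sigma\le1/4$,

$$\Delta\ge a\eta-\tfrac12(1+\sigma)b\eta^2\ge\tfrac12(1-\sigma)a\eta\ge\sigma a\eta\ge-\eta v .$$

(c) Almost everywhere, $a/(\kappa\ell)\le\phi''\le a/\ell$. Hence the exact step $\eta^*$ is at most $\kappa\ell$, and the returned step satisfies $0\le\eta-\eta^*\le\ell/(4\kappa)$. If $\eta^*=\alpha\beta$, then $\eta=\eta^*$ and (a) applies.

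Otherwise $\phi'(\eta^*)=0$, so $-a/(4\kappa)\le v\le0$, which gives (A1). Moreover $\phi(0)-\phi(\eta^*)\ge a\ell/2$ and $\phi(\eta)-\phi(\eta^*)\le a\ell/32$. Since $\eta\le\kappa\ell$, we get $-\eta v\le a\ell/4\le\Delta$. ∎

**Proof of Lemma 1.** If $a_t\le0$, then $\eta_t=0$ and $v_t=a_t$, and all claims hold. Otherwise apply (3) with $x=\theta_t$ and $x'=\theta_{t+1}$. The left side is $\Delta_t-\eta_tv_t$, which is at most $2\Delta_t$ by (A2). This proves $\Delta_t\ge0$ and the first two bounds.

Inequality (3) also gives $\eta_tv_t\le\Delta_t$. If $\eta_t=\alpha\beta\ge1/L$, then $v_t\le L\Delta_t$. If not, $v_t\le\sigma a_t$ by (A1). ∎

### B.2 Global Convergence

**Proof of Lemma 2.** Expanding $d_{t+1}=\gamma d_t+g_{t+1}$ and using $\gamma d_t=p_t-\nu g_t$ gives

$$\|d_{t+1}\|^2-\gamma^2\|d_t\|^2=2v_t-2\nu\langle g_{t+1},g_t\rangle+\|g_{t+1}\|^2 .$$

This is (2), because $-2\langle g_{t+1},g_t\rangle=\|y_t\|^2-\|g_t\|^2-\|g_{t+1}\|^2$.

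Fix $n\ge1$, and put $V=\sum_{t<n}v_t^+$ and $G=\sum_{t<n}\|g_t\|^2$. For $t\ge1$,

$$p_t=\gamma p_{t-1}+(\gamma+\nu-\gamma\nu)g_t+\gamma\nu y_{t-1},$$

and all three coefficients lie in $[0,1]$. Taking the inner product with $g_t$ and using Lemma 1,

$$a_t^+\le v_{t-1}^++\tfrac32\|g_t\|^2+\tfrac12\|y_{t-1}\|^2\le v_{t-1}^++\tfrac32\|g_t\|^2+2L\Delta_{t-1}.$$

Directly from (1), $a_0^+\le\frac32\|g_0\|^2+\frac12\|d_0\|^2$. Since $\sum_t\Delta_t\le f_0$, summing the last bound of Lemma 1 yields

$$V\le\sigma\big(V+\tfrac32G+\tfrac12\|d_0\|^2+2Lf_0\big)+Lf_0 .$$

As $\sigma\le1/4$, it follows that

$$2V\le4\sigma G+\tfrac13\|d_0\|^2+4Lf_0 .$$

Now sum (2) over $t<n$. We use $\sum_t\|y_t\|^2\le4Lf_0$, $\,2\nu-1=4\sigma$, and $(1-\nu)\|g_n\|^2\le Lf_0$ to obtain

$$\|d_n\|^2+(1-\gamma^2)\sum_{t<n}\|d_t\|^2\le\|d_0\|^2+2V-4\sigma G+5Lf_0\le\tfrac43\|d_0\|^2+9Lf_0\le9\Phi_0 .$$

Both claims follow, since $1-\gamma^2\ge1/\tau$. ∎

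**Proof of Theorem 1.** Let $r_t=\theta_t-\theta^\star$ and $J_t=\langle d_t,r_t\rangle$. For $t\ge1$, strong convexity and $g_t=d_t-\gamma d_{t-1}$ give

$$f_t+\frac\mu2\|r_t\|^2\le\langle g_t,r_t\rangle=J_t-\gamma J_{t-1}-\gamma\langle d_{t-1},\theta_t-\theta_{t-1}\rangle .$$

Put $Q=\sum_{t\ge0}\|d_t\|\,\|\theta_{t+1}-\theta_t\|$. Summing over $t$,

$$\sum_{t=1}^n\Big(f_t+\frac\mu2\|r_t\|^2\Big)\le\gamma(J_n-J_0)+\frac1\tau\sum_{t=1}^nJ_t+Q .$$

We bound the three terms on the right using Lemma 2.

*Boundary term.* Since $\|r_t\|^2\le2f_0/\mu\le2\Phi_0/(\mu L)$,

$$|J_n|+|J_0|\le\frac{4\sqrt2\,\Phi_0}{\sqrt{\mu L}}\le\frac{6\sqrt\kappa\,\Phi_0}L .$$

*Damping term.* By Young's inequality,

$$\frac1\tau\sum_{t=1}^nJ_t\le\frac\mu2\sum_{t=1}^n\|r_t\|^2+\frac1{2\mu\tau^2}\sum_{t=1}^n\|d_t\|^2\le\frac\mu2\sum_{t=1}^n\|r_t\|^2+\frac{9\kappa}{2\tau}\,\frac{\Phi_0}L .$$

*Displacement term.* Lemma 1 gives $\sum_t\|\theta_{t+1}-\theta_t\|^2\le4\Phi_0/(\mu L)$. By Cauchy–Schwarz, $Q\le6\sqrt{\tau\kappa}\,\Phi_0/L$.

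For a second bound, write $\|\cdot\|_{\ell^2}$ for the norm of a sequence indexed by $t\ge0$. We have $\|d\|_{\ell^2}\le3\sqrt{\tau\Phi_0}$ and $\|g_0\|^2\le2\Phi_0\le\tau\Phi_0$. Therefore

$$\|p\|_{\ell^2}\le\|d\|_{\ell^2}+\|g\|_{\ell^2}\le3\|d\|_{\ell^2}+\|g_0\|\le10\sqrt{\tau\Phi_0}.$$

Since $\eta_t\le\Lambda/L$, this gives $Q\le30\tau\Lambda\Phi_0/L$.

*Conclusion.* The terms $\frac\mu2\|r_t\|^2$ cancel. Multiply by $L$, add $\sum_t\|d_t\|^2\le9\tau\Phi_0$, and use $2\sqrt\kappa\le\tau+\kappa/\tau$:

$$\sum_{t\ge1}\Phi_t\le\Big(12\tau+\frac{15\kappa}{2\tau}+30\min\{\tau\Lambda,\sqrt{\tau\kappa}\}\Big)\Phi_0\le30N\Phi_0 .$$

The initial state was arbitrary, so $\sum_{t>s}\Phi_t\le30N\Phi_s$ for every $s$. Among the $\lceil60N\rceil$ indices following $s$, one therefore has $\Phi_t\le\Phi_s/2$. By induction, for each $j$ some $t\le j\lceil60N\rceil$ has $\Phi_t\le2^{-j}\Phi_0$. The bound follows because $f_t$ is nonincreasing and $Lf_t\le\Phi_t$. If $d_{-1}=0$, then $\|d_0\|^2=\|g_0\|^2\le2Lf_0$. ∎

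### B.3 Lower-Bound Constructions

**Rescaling.** We construct runs of (1) with $\eta_t=1$ and $v_t=0$ on a function $f\in\mathcal F_{\mu',L'}$. Multiply $f$ and the buffer by $L/L'$. If

$$L'/\mu'\le\kappa\qquad\text{and}\qquad L'\le\Lambda,$$

then the new function lies in $\mathcal F_{\mu,L}$, and the same iterates are generated by the step $L'/L\in I$. Since $v_t=0$, this step is the unique minimizer on the line. Such a run with $f_t=e^{-2\varepsilon t}f_0>0$ therefore proves $\mathcal N\ge1/(2\varepsilon)$.

**Lemma 3 (Interpolation).** *Let $L'\ge2\mu'>0$. Suppose that countably many triples $(\theta_i,g_i,f_i)$ satisfy*

$$D_{ij}:=f_i-f_j-\langle g_j,\theta_i-\theta_j\rangle\ge\frac{\|g_i-g_j\|^2}{L'}+\mu'\|\theta_i-\theta_j\|^2\quad\text{for all }i,j. \tag{4}$$

*Then some $f\in\mathcal F_{\mu',L'}$ has $f(\theta_i)=f_i$ and $\nabla f(\theta_i)=g_i$ for all $i$.*

*Proof.* By [14, Theorem 4], a finite family has such an interpolant if and only if, for all $i,j$,

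$$D_{ij}\ge\frac{\|g_i-g_j\|^2/L'+\mu'\|\theta_i-\theta_j\|^2-2(\mu'/L')\langle g_i-g_j,\theta_i-\theta_j\rangle}{2(1-\mu'/L')}.$$

The denominator is at least $1$, and the inner product equals $D_{ij}+D_{ji}\ge0$. So (4) suffices. The interpolants of increasing finite subfamilies share their value and gradient at one point, and their gradients are $L'$-Lipschitz. By Arzelà–Ascoli, a subsequence converges locally in $C^1$ to an interpolant of the whole family. ∎

**Spiral runs.** Identify $\mathbb C$ with $\mathbb R^2$ and define

$$W(z)=\nu+\frac{\gamma z}{z-\gamma},\qquad X(z)=\frac{W(z)}{1-z},\qquad S(z)=\operatorname{Re}\big(\bar zW(z)\big).$$

Take $\rho=e^{-\varepsilon}<1$, finitely many modes $z_j=\rho e^{i\omega_j}\ne\gamma$, and weights $m_j>0$. Write $X_j=X(z_j)$ and $S_j=S(z_j)$. For $t\in\mathbb Z$, define the coordinates

$$g_{t,j}=\sqrt{m_j}\,z_j^t,\qquad d_{t,j}=\frac{z_j}{z_j-\gamma}\,g_{t,j},\qquad\theta_{t,j}=X_jg_{t,j},$$

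and the values $f_t=\frac12\rho^{2t}\sum_jm_j\operatorname{Re}X_j$. Substitution gives

$$d_t=\gamma d_{t-1}+g_t,\qquad p_{t,j}=W(z_j)g_{t,j},\qquad\theta_{t+1}=\theta_t-p_t,\qquad v_t=\rho^{2t}\sum_jm_jS_j .$$

Call the weights *balanced* if $\sum_jm_jS_j=0$.

If all $X_j$ are real and positive, these data come from the quadratic with curvatures $1/X_j$. In other cases we use the following criterion.

**Lemma 4 (Realizing a spiral).** *Let $L'\ge2\mu'>0$ and $e_j=2/L'+2\mu'|X_j|^2$. Suppose that for all $k\in\mathbb Z$,*

$$B(k):=\sum_jm_j\big[(\operatorname{Re}X_j-e_j)(\cosh k\varepsilon-\cos k\omega_j)+\operatorname{Im}X_j\sin k\omega_j\big]\ge0 . \tag{5}$$

*Then the data come from a function in $\mathcal F_{\mu',L'}$ with minimum value $0$ at the origin. Independently of (5), balanced weights satisfy*

$$B(-1)=\sinh\varepsilon\sum_jm_j\operatorname{Re}X_j-\sum_jm_je_j(\cosh\varepsilon-\cos\omega_j). \tag{6}$$

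*Proof.* We have $|z_j^k-1|^2=2\rho^k(\cosh k\varepsilon-\cos k\omega_j)$ and

$$\begin{aligned}D_{t+k,t}&=\rho^{2t}\sum_jm_j\Big[\tfrac12(\rho^{2k}-1)\operatorname{Re}X_j-\operatorname{Re}\big(X_j(z_j^k-1)\big)\Big]\\&=\rho^{2t+k}\sum_jm_j\big[\operatorname{Re}X_j(\cosh k\varepsilon-\cos k\omega_j)+\operatorname{Im}X_j\sin k\omega_j\big].\end{aligned}$$

So the difference between the two sides of (4) is $\rho^{2t+k}B(k)$, and Lemma 3 applies. Letting $t\to\infty$ gives $f(0)=0$ and $\nabla f(0)=0$.

For balanced weights $v_{-1}=0$, and hence $\rho D_{-1,0}=\rho(f_{-1}-f_0)=\sinh\varepsilon\sum_jm_j\operatorname{Re}X_j$. This is (6). ∎

From now on, $\delta>0$ is a sufficiently small constant depending only on $\nu$. The constants in $O(\cdot)$ are absolute.

**Lemma 5 (Slow rotation).** *Suppose that*

$$0<\omega\le\delta,\qquad\max\{1/\tau,\varepsilon\}\le\delta\omega^2. \tag{7}$$

*Then at $z=\rho e^{i\omega}$,*

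$$\operatorname{Re}X=\frac{1+O(\delta)}{\omega^2},\qquad\operatorname{Im}X=\frac{\nu+O(\delta)}\omega,\qquad S=\nu-\frac12+O(\delta).$$

*In particular, $|X|^2\le2/\omega^4$.*

*Proof.* At $\gamma=\rho=1$, for any $\omega\in(0,\pi]$, direct computation gives

$$X=\frac1{4\sin^2(\omega/2)}+\frac\nu2+\frac{i\nu}2\cot\frac\omega2,\qquad S=\nu\cos\omega-\frac12 . \tag{8}$$

Under (7), each of $z$, $\gamma z$, $z-\gamma$ and $1-z$ differs from its value at $\gamma=\rho=1$ by a factor $1+O(\delta\omega)$. The terms of $W$ are $O(1/\omega)$, and those of $X$ are $O(1/\omega^2)$. Thus $S$ changes by $O(\delta)$, and $X$ changes by $O(\delta/\omega)$. Expanding (8) for small $\omega$ completes the proof. ∎

We also need an elementary inequality. If $|k|\omega\le\pi$, $R>0$ and $R|k|\omega/2\ge|Y|$, then

$$R(1-\cos k\omega)+Y\sin k\omega\ge0 . \tag{9}$$

Indeed, with $s=|k|\omega/2$, the left side is at least $2\sin s\,(R\sin s-|Y|\cos s)$, and $\sin s\ge s\cos s$.

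**Lemma 6 (Zigzag).** *Let $\nu\in[0,1]$, $\Lambda\ge8$ and $\kappa\ge48\tau^2$. Then $\mathcal N\ge\kappa/(96\tau)$, witnessed by a quadratic in two variables.*

*Proof.* Put $u=1-\rho=24\tau/\kappa\le1/(2\tau)$, and use the real modes $z_1=\rho$ and $z_2=-\rho$. Since $\rho-\gamma\ge1/(2\tau)$,

$$\tfrac12\le W(\rho)\le3\tau,\qquad\tfrac14\le W(-\rho)\le\tfrac32 . \tag{10}$$

The weights $m_1=1$ and $m_2=W(\rho)/W(-\rho)$ are balanced. Both curvatures, $u/W(\rho)$ and $(1+\rho)/W(-\rho)$, lie in $[u/(3\tau),8]=[8/\kappa,8]$. So we may rescale with $L'=8$. Finally, $\varepsilon\le2u$. ∎

The next construction is the source of the exponent $2/3$. A slow rotation alone would stop short of the minimizer on each line. A mode of period three cancels its remaining slope, and also supplies the convexity that the rotation can lack at lag $-2$.

**Lemma 7 (Circulation).** *Let $\nu\in(1/2,1]$. There are $c,A,\tau_0>0$, depending only on $\nu$, such that $\Lambda\ge A$ and $\bar\tau\ge\tau_0$ imply*

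$$\mathcal N\ge c\min\{\bar\tau\Lambda,\sqrt{\bar\tau\kappa}\}.$$

*The witness is a function of four variables.*

*Proof.* **Parameters.** Set $A=25/\delta$ and $\tau_0=(2A/\delta)^2$. Choose a multiple $q$ of $3$ such that $\omega=2\pi/q$ lies in $[A/\sqrt{\bar\tau},\,2A/\sqrt{\bar\tau}]$. This is possible because the right endpoint is at most $\delta$. Put

$$\varepsilon=25\max\Big\{\frac{\omega^2}\Lambda,\frac\omega{\sqrt\kappa}\Big\},\qquad L'=\frac{25\omega^2}\varepsilon,\qquad\mu'=\frac\varepsilon{25}.$$

Since $\Lambda\ge A$, $\kappa\ge\bar\tau$ and $\tau\ge\bar\tau$, condition (7) holds. Also $2\mu'\le L'\le\Lambda$ and $L'/\mu'\le\kappa$, and $1/\varepsilon$ has the claimed order. It remains to find balanced weights that satisfy (5).

**Modes.** Take $\omega_1=\omega$ and $\omega_2=2\pi/3$. Lemma 5 describes the first mode. The functions $X$ and $S$ are smooth near $(\gamma,z)=(1,e^{2\pi i/3})$, so (8) gives

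$$X_2=\frac13+\frac\nu2+\frac{i\nu}{2\sqrt3}+O(\delta),\qquad S_2=-\frac{1+\nu}2+O(\delta).$$

In particular $|X_2|\le1$. The weights

$$m_1=1,\qquad m_2=-\frac{S_1}{S_2}=\frac{2\nu-1}{1+\nu}+O(\delta)\in\Big[\frac{2\nu-1}3,\,1\Big]$$

are balanced. By the choice of $L'$ and $\mu'$,

$$e_1\le\frac\varepsilon{5\omega^4}\le\frac\delta{\omega^2},\qquad e_2\le\frac{3\varepsilon}{25\omega^2}\le\delta .$$

Thus the numbers $R_j=\operatorname{Re}X_j-e_j$ are positive, with $R_1=(1+O(\delta))/\omega^2$ and $R_2=\frac13+\frac\nu2+O(\delta)$.

**Lags $k\equiv-1\pmod q$.** We have $\cosh\varepsilon-\cos\omega\le\omega^2$ and $\cosh\varepsilon-\cos\omega_2\le2$. By (6),

$$B(-1)\ge\frac\varepsilon{\omega^2}\Big(\frac12-\frac15-\frac6{25}\Big)>0 .$$

For any other $k$ in this class, the trigonometric terms are unchanged and $\cosh k\varepsilon\ge\cosh\varepsilon$. Hence $B(k)\ge B(-1)$.

**Other lags.** Replacing $\cosh k\varepsilon$ by $1$ gives $B(k)\ge B_1(k)+m_2B_2(k)$, where

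$$B_j(k)=R_j(1-\cos k\omega_j)+\operatorname{Im}X_j\sin k\omega_j .$$

Both functions have period $q$, so we may assume $|k|\le q/2$ and $k\ne-1$. If $3$ divides $k$, then $B_2(k)=0$. Otherwise,

$$B_2(k)\ge\frac32\Big(\frac13+\frac\nu2\Big)-\frac\nu4-O(\delta)\ge\frac12 .$$

For $k\ge0$ we have $B_1(k)\ge0$, because $\operatorname{Im}X_1>0$. For $k\le-3$ we have $B_1(k)\ge0$ by (9), because $\nu\le1<3/2$. In the remaining case $k=-2$,

$$B_1(-2)+m_2B_2(-2)\ge2-2\nu-O(\delta)+\frac{2\nu-1}6>0 .$$

This proves (5). ∎

**Lemma 8 (Starting with an empty buffer).** *There are absolute constants $\vartheta,C_1>0$ with the following property. Let $\Lambda=\infty$, and consider a balanced spiral run on a function in $\mathcal F_{\mu',L'}$ with $\|g_{-1}\|\le\vartheta\|d_{-1}\|$. Up to scaling, this run occurs after two exact steps from an empty buffer, on a function with one more variable and condition number at most $C_1L'/\mu'$.*

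*Proof.* Scale the function and the space so that $\mu'=1$ and $b:=d_{-1}$ is a unit vector. For $t\ge0$ we then have $\|\theta_t\|\le\|g_t\|\le\vartheta$ and $f_t\le\vartheta^2$. Balance gives

$$\gamma\langle g_0,b\rangle+\nu\langle g_0,g_{-1}\rangle=0 .$$

Hence $\xi=\langle g_0,g_{-1}-b/2\rangle/\|g_0\|$ satisfies $|\xi|\le2\vartheta$. Let $w$ be a unit vector in a new coordinate. Add two triples, labelled $P$ and $Q$, to those with $t\ge0$:

$$g_Q=\frac b2+\xi\frac{g_0}{\|g_0\|}+\sqrt{\tfrac14-\xi^2}\;w,\qquad\theta_Q=\theta_0+\gamma b+\nu g_Q,\qquad f_Q=\tfrac18,$$

$$g_P=\frac{b-g_Q}\gamma,\qquad\theta_P=\theta_Q+g_P,\qquad f_P=\tfrac14 .$$

Since $\|g_Q-b/2\|=1/2$, we have $\langle g_P,g_Q\rangle=0$. Also $\langle g_0,g_Q\rangle=\langle g_0,g_{-1}\rangle$.

Start at $\theta_P$ with an empty buffer. The direction is $(\gamma+\nu)g_P$, which is orthogonal to $g_Q$, so on any strongly convex interpolant the search stops at $\theta_Q$. The buffer becomes $\gamma g_P+g_Q=b$. The next direction $\gamma b+\nu g_Q$ is orthogonal to $g_0$, so the search stops at $\theta_0$. The spiral run follows.

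It remains to interpolate. By (3), pairs of old triples satisfy (4) with constants $(1/4,4L')$. For $t\ge0$, up to errors $O(\vartheta)$,

$$D_{Qt}=\tfrac18,\qquad D_{Pt}=\tfrac14,\qquad D_{PQ}=\tfrac18,$$

$$D_{tQ}=\frac{\gamma+\nu}2-\frac18,\qquad D_{QP}=\frac1{2\gamma^2}-\frac18,\qquad D_{tP}=\frac14+\frac1{2\gamma^2}.$$

All six quantities are therefore at least $1/16$ when $\vartheta$ is small. All points and gradients are bounded by an absolute constant. Thus (4) holds for every pair with constants $(1/C_2,C_2L')$, for an absolute $C_2\ge4$. Apply Lemma 3 and take $C_1=C_2^2$. ∎

### B.4 Sharpness of the Rate

**Proof of Theorem 2.** Put $M=\min\{\bar\tau\Lambda,\sqrt{\bar\tau\kappa}\}$, so that $M\ge\bar\tau$. Take $C\ge\max\{8,A,48\tau_0^2\}$.

Suppose first that $\kappa\ge48\tau^2$. Then $\bar\tau=\tau$, and Lemma 6 gives $\mathcal N\ge\kappa/(96\tau)$. If $\tau\ge\tau_0$, Lemma 7 also gives $\mathcal N\ge cM$. If $\tau<\tau_0$, then $M\le\tau_0^{3/2}\kappa/\tau$, and Lemma 6 alone suffices.

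Suppose next that $\kappa<48\tau^2$. Then $\bar\tau\ge\tau_0$ and $\kappa/\bar\tau\le48\bar\tau\le48M$, so Lemma 7 alone suffices.

For the last claim we verify the hypothesis of Lemma 8. In Lemma 6 we have $m_2\le12\tau$ and $\rho/(\rho-\gamma)\ge\tau$. Hence $\|g_{-1}\|^2\le(13/\tau)\|d_{-1}\|^2$. In Lemma 7 we have $m_2\le1$ and $|z_1/(z_1-\gamma)|\ge1/(2\omega)$. Hence $\|g_{-1}\|\le3\delta\|d_{-1}\|$. The hypothesis therefore holds for large $C$ and small $\delta$. Carry out the constructions with $\kappa/C_1$ in place of $\kappa$ and apply Lemma 8. This changes only the constants. ∎

**Proof of Corollary 1.** For the stated $\tau$, each of the three terms of $N$ is at most $\min\{\sqrt{\kappa\Lambda},\kappa^{2/3}\}$. Conversely, every $\bar\tau>0$ satisfies

$$\kappa/\bar\tau+\bar\tau\Lambda\ge2\sqrt{\kappa\Lambda}\qquad\text{and}\qquad\kappa/\bar\tau+\sqrt{\bar\tau\kappa}\ge\kappa^{2/3}.$$

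Apply Theorems 1 and 2. ∎

### B.5 Below the Threshold

**Proof of Theorem 3.** Put $\tau_1=4/\delta^3$ and $K=192/\delta^2$, and assume $\kappa\ge48\tau_1^2$. We distinguish three ranges of the memory.

**Short memory: $\tau<\tau_1$.** Lemma 6 gives $\mathcal N\ge\kappa/(96\tau_1)$.

**Intermediate memory: $\tau_1\le\tau\le\kappa/(2K)$.** Choose an integer $q$ such that $\omega=2\pi/q$ satisfies $1/\tau\le\delta\omega^2\le4/\tau$. Put

$$u=1-\rho=\frac K\kappa\le\frac1{2\tau},\qquad L'=\frac{4\omega^2}\delta,\qquad\mu'=\frac u{12\tau}.$$

Then $\omega\le\delta$ and $\varepsilon\le2u\le1/\tau$, so (7) holds. Also

$$\mu'\le\frac{\delta^2\omega^4}{24},\qquad 2\mu'\le L'\le4\delta\le\Lambda,\qquad\frac{L'}{\mu'}\le\frac{192}{\delta^2u}=\kappa .$$

Use the modes $z_1=\rho e^{i\omega}$ and $z_2=\rho$. Since $\nu<1/2$, Lemma 5 gives $S_1<0$. As $S_2=\rho W(\rho)>0$, balanced positive weights exist. We show that each mode contributes a nonnegative term to (5).

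The bounds (10) hold whenever $u\le1/(2\tau)$. So $X_2=W(\rho)/u$ is real and lies in $[\tau,3\tau/u]$, and

$$e_2\le\frac\delta{2\omega^2}+\frac{X_2}2\le\frac{\delta^2\tau}2+\frac{X_2}2\le X_2 .$$

The second mode therefore contributes $m_2(X_2-e_2)(\cosh k\varepsilon-1)\ge0$.

For the first mode, $e_1\le\delta/(2\omega^2)+4\mu'/\omega^4\le\delta/\omega^2$. By Lemma 5 and $\nu<1/2$,

$$(\operatorname{Re}X_1-e_1)\frac\omega2=\frac{1/2+O(\delta)}\omega\ge|\operatorname{Im}X_1| .$$

Replace $\cosh k\varepsilon$ by $1$ and reduce $k$ modulo $q$ to $|k|\le q/2$. The resulting term vanishes for $k=0$ and is nonnegative otherwise, by (9). Thus (5) holds, and $\mathcal N\ge1/(4u)=\kappa/(4K)$.

**Long memory: $\tau>\kappa/(2K)$.** Let

$$\lambda=\frac{1-\gamma}{\nu+\gamma(1-2\nu)},\qquad\rho^2=\gamma(1-\lambda\nu).$$

The denominator is at least $1/2$. Hence $\lambda\le2/\tau\le1$ and $\gamma^2\le\rho^2<1$. The equation $\lambda W(z)=1-z$ reads

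$$z^2-\big(1+\gamma-\lambda(\nu+\gamma)\big)z+\gamma(1-\lambda\nu)=0 .$$

By the choice of $\lambda$, this is $z^2-2\rho^2z+\rho^2=0$. Its root $z=\rho^2+i\rho\sqrt{1-\rho^2}$ has modulus $\rho$ and satisfies

$$X(z)=\frac1\lambda,\qquad S(z)=\frac{\operatorname{Re}z-|z|^2}\lambda=0 .$$

This single mode is a balanced run on $\frac\lambda2\|\theta\|^2$, and we may rescale with $\mu'=L'=\lambda$. Since $2\varepsilon\le-2\log\gamma\le4/\tau$, we obtain $\mathcal N\ge\tau/4\ge\kappa/(8K)$. ∎
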